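# TRAINING K-CLASS LINEAR MODELS IN TIME $K^{3/2}$ VIA DECOMPOSITION OVER LABEL PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard methods learn a linear model with $K$ labels in time quadratic in $K$. This paper gives a learner with training time $\tilde O(K^{3/2})$ and prediction time $\tilde O(K)$. It applies to every distribution in every dimension, and its training time has the same dependence on dimension, margin and accuracy as the multiclass perceptron. The learner splits the loss over pairs of labels, couples the parts through $O(\sqrt K)$ broadcast messages, and computes a weight vector only when a prediction needs it. When the features of an input are read one label at a time, the exponent $3/2$ is optimal among all learners with near-linear prediction cost. In the same model, producing a weight matrix requires exponent $2$.

## References Cited

1. Kale, Holtmann-Rice, Kumar, Yan, Yu, US Patent 10,510,021 B1, 2019. See also Yen et al., "Loss Decomposition for Fast Learning in Large Output Spaces", ICML 2018.
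2. Crammer, Singer, "Ultraconservative Online Algorithms for Multiclass Problems", JMLR 2003.
3. Freund, Schapire, "Large Margin Classification Using the Perceptron Algorithm", Machine Learning, 1999.
4. Daniely, Sabato, Shalev-Shwartz, "Multiclass Learning Approaches: A Theoretical Comparison with Implications", arXiv:1205.6432.
5. Beygelzimer, Langford, Ravikumar, "Error-Correcting Tournaments", ALT 2009.
6. Platt, Cristianini, Shawe-Taylor, "Large Margin DAGs for Multiclass Classification", NIPS 1999.
7. Jean, Cho, Memisevic, Bengio, "On Using Very Large Target Vocabulary for Neural Machine Translation", arXiv:1412.2007.
8. Mussmann, Levy, Ermon, "Fast Amortized Inference and Learning in Log-linear Models with Randomly Perturbed Nearest Neighbor Search", arXiv:1707.03372.
9. Rubinstein, "Hardness of Approximate Nearest Neighbor Search", STOC 2018.
10. Backurs, Indyk, Schmidt, "On the Fine-Grained Complexity of Empirical Risk Minimization", arXiv:1704.02958.
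11. Babichev, Ostrovskii, Bach, "Efficient Primal-Dual Algorithms for Large-Scale Multiclass Classification", arXiv:1902.03755.
12. Bottou, Vapnik, "Local Learning Algorithms", Neural Computation, 1992.
13. Rubinfeld, Tamir, Vardi, Xie, "Fast Local Computation Algorithms", ICS 2011.
14. Karnin, Koren, Somekh, "Almost Optimal Exploration in Multi-Armed Bandits", ICML 2013.
15. Shalev-Shwartz, Shamir, Tromer, "Using More Data to Speed-up Training Time", AISTATS 2012.
16. Goldreich, Ron, "Property Testing in Bounded Degree Graphs", Algorithmica, 2002.
17. Behnezhad, Roghani, Rubinstein, "Local Computation Algorithms for Maximum Matching: New Lower Bounds", FOCS 2023.

## FIELD

This paper concerns the cost of supervised learning as a function of the number of labels.

## BACKGROUND

A linear model with $K$ labels needs at least about $K$ training examples, and the loss of each example involves $K$ scores. Training by repeated evaluation of the loss therefore costs about $K^2$. Kale et al. [1] attack the second factor. They split the weight matrix into column blocks, search each block for large scores, and reconcile the blocks by message passing. They prove that the messages converge, but give no worst-case sublinear bound on the number of labels retrieved.

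The purpose of fast loss evaluation is fast learning. Can one match the guarantee of a fully trained linear model in truly subquadratic time, for all margins and dimensions, while keeping prediction near-linear in $K$?

## SUMMARY

The first result (Theorem 2) is that one can. For data in dimension $D$ that are separable with margin $1/R$, the costs of reaching error $\varepsilon$ are as follows, up to constant factors.

| Method | Training | One prediction |
|---|---|---|
| Perceptron, with all negatives or sampled negatives | $K^2DR^2/\varepsilon$ | $KD$ |
| This paper | $K^{3/2}DR^2\log K/\varepsilon$ | $KDR^2\log^2K/\varepsilon$ |

Class frequencies are arbitrary. On non-separable data, the error is bounded by essentially the best triplet loss of a linear model. The predictor keeps its training examples and consults a small part of them for each prediction.

The second result (Theorem 3) is an unconditional lower bound when features depend on the label and each feature evaluation is counted. Near-linear prediction then forces training exponent $3/2$, whatever form the predictor takes. A predictor that does not return to its examples forces exponent $2$.

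## DETAILED DESCRIPTION

One line of earlier work replaces the linear model by a label tree or an output code. These are fast, but can have large approximation error where a linear model has none [4]. Training a separate classifier for each pair of labels loses no expressive power, but has sample complexity quadratic in $K$ [4].

A second line samples negative labels, often sharing them across a batch [7]. Steps become cheaper, but the worst-case number of steps grows by the same factor. The stochastic primal-dual methods of [11] have bounds in terms of the total $\ell_1$ norm of the weights, which grows with $K$ when the rows have comparable size.

A third line finds important negatives by inner product search [1, 8]. Under the Strong Exponential Time Hypothesis, the saving in the exponent of approximate search tends to zero as the required precision increases [9]. Batch gradient evaluation faces a related barrier [10]. I know of no earlier learner that combines a fixed training exponent below $2$, polynomial dependence on $D$ and $R$, and near-linear prediction.

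The method below decomposes along the rows of the weight matrix and uses no search structure. Several ingredients are known:

- the perceptron potential and its leave-one-out analysis [2, 3];
- shared negatives [7] and elimination by pairwise comparison [5, 6];
- giving larger budgets to surviving candidates [14];
- postponing computation until a query arrives [12, 13];
- trading extra data for time [15].

The new step is to use the sharing of negatives to make each row computable separately from the others, and then to repair the remaining errors one pair at a time. The lower bound follows the strategy, familiar from [16, 17], of showing that an algorithm sees only a tree and that trees are uninformative.

### 1. Problem Setup

Examples $(x,y)$ are drawn from an unknown distribution, with $y\in\{1,\dots,K\}$ and $K\ge2$. Each input has features $\phi_k(x)\in\mathbb R^D$ with $\|\phi_k(x)\|\le1$. A matrix $W$ with rows $w_k$ gives scores

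$$z_k=\langle w_k,\phi_k(x)\rangle. \tag{1}$$

The main example is $\phi_k=\phi$ for all $k$. This is the model $f(x)=W\phi(x)$ of [1]. A second example is ranking, where an input and a candidate label are featurized together. Arithmetic has unit cost. Drawing and storing an example, or evaluating one $\phi_k(x)$, costs $O(D)$.

The benchmark is the triplet loss with one positive label:

$$L(W)=\mathbb E\sum_{k\ne y}[1+z_k-z_y]_+,\qquad L_R=\min_{\max_k\|w_k\|\le R}L(W), \tag{2}$$

where $R\ge1$. The loss $L(W)$ bounds the classification error of $W$. The case $L_R=0$ is separability with margin $1/R$ by rows of norm at most one.

A *learner* consists of a training procedure and a prediction procedure. Its *error* is the probability of a wrong label, over the training sample, its own coins and a fresh example.

#### 1.1 Training Via Scanning or Sampling

When $L_R=0$, the multiclass perceptron makes $O(KR^2)$ updates [2]. It reaches error $\varepsilon$ after $O(KR^2/\varepsilon)$ examples, each costing $O(KD)$.

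With one uniform negative per example, a step costs $O(D)$. However, the error against a random negative must then be reduced to $\varepsilon/K$, which takes $K$ times as many steps. In both cases a row may need about $K$ score evaluations to find one confusing example, and there are $K$ rows. The method below pays this price during training for only about $\sqrt K$ rows.

### 2. Loss Decomposition over Label Pairs

Fix $\varepsilon\in(0,1]$ and a step size $\eta\in(0,1)$.

**Slots.** Frequent labels are first split into pieces. Draw a pilot sample of $\lceil4K\ln(4K/\varepsilon)\rceil$ examples, and let $\hat\pi_k$ be the observed frequency of label $k$. For this label, cut $[0,1)$ into $n_k=1+\lfloor K\hat\pi_k\rfloor$ equal intervals. A *slot* is a label together with one of its intervals, and it uses the features of that label. The number $n$ of slots satisfies $K\le n\le2K$.

Every later example receives an independent uniform tag $\xi\in[0,1)$. The tag selects one slot of each label. The example *belongs to* the selected slot of its own label and *faces* the other $K-1$ selected slots.

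Fix a list of $N$ tagged examples. For slots $a,b$, let $S_{ab}$ be the sublist of examples that belong to one of them and face the other. Fix $W^*$ with rows of norm at most $R$, and let $w_a^*$ be the row of the label of $a$. The total triplet loss $H$ of $W^*$ on the list splits exactly as

$$H=\sum_{\{a,b\}}H_{ab}, \tag{3}$$

where $H_{ab}$ is the hinge loss between these two slots, summed over $S_{ab}$.

**Duels.** The *duel* of $a$ and $b$ from vectors $(v_a,v_b)$ is one perceptron pass over $S_{ab}$, in list order. An example $x$ that belongs to $s$ and faces $s'$, where $\{s,s'\}=\{a,b\}$, *fires* if

$$\langle v_s,\phi_s(x)\rangle\le\langle v_{s'},\phi_{s'}(x)\rangle.$$

In that case, set $v_s\leftarrow v_s+\eta\phi_s(x)$ and $v_{s'}\leftarrow v_{s'}-\eta\phi_{s'}(x)$. The procedure is symmetric in $a$ and $b$. It does nothing if they have the same label.

**Anchors.** Draw independent uniform slots $c_0,\dots,c_{m-1}$, called *anchors*. For every slot $a$, define $w_a^0=0$ and

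$$w_a^{\tau+1}=\text{the final }v_a\text{ in the duel of }a\text{ and }c_\tau\text{ from }(w_a^\tau,w_{c_\tau}^\tau). \tag{4}$$

The changes to the anchor's vector are discarded. Thus every slot receives the same *message* $w_{c_\tau}^\tau$ at step $\tau$. Given the earlier messages, any one vector $w_a^\tau$ can be computed by $\tau$ duels. This computation is called a *replay*.

Discarding half of each update can move an individual row away from $W^*$. The following theorem shows that the random choice of anchor makes up for this on average.

**Theorem 1 (Anchor Messages).** Let $u_\tau(a,b)$ be the number of firings in the duel of $a$ and $b$ from $(w_a^\tau,w_b^\tau)$, and let $U_\tau=\sum_{\{a,b\}}u_\tau(a,b)$. Then, in expectation over the anchors,

$$\frac1m\sum_{\tau=0}^{m-1}\mathbb E\,U_\tau\le\frac1{1-\eta}\left(H+\frac{2K^2R^2}{\eta m}\right). \tag{5}$$

**Proof.** Consider a firing on which $W^*$ has hinge loss $\ell$ between the two slots. The score difference is at most $0$ under the current vectors and at least $1-\ell$ under $W^*$. Hence $\|v_a-w_a^*\|^2+\|v_b-w_b^*\|^2$ decreases by at least $2\eta(1-\ell)-2\eta^2$.

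Let $\Delta_\tau(a,b)$ be the decrease, possibly negative, of $\|v_a-w_a^*\|^2$ over the whole duel. By symmetry of the duel,

$$\Delta_\tau(a,b)+\Delta_\tau(b,a)\ge2\eta\big((1-\eta)u_\tau(a,b)-H_{ab}\big).$$

Put $\Phi_\tau=\sum_a\|w_a^\tau-w_a^*\|^2$. Conditional on the earlier anchors, (3) and (4) give

$$\mathbb E[\Phi_\tau-\Phi_{\tau+1}]=\frac1n\sum_{a,c}\Delta_\tau(a,c)\ge\frac{2\eta}{n}\big((1-\eta)U_\tau-H\big).$$

Take expectations and sum over $\tau$. The bounds $\Phi_0\le nR^2$, $\Phi_m\ge0$ and $n\le2K$ give (5). ∎

#### 2.1 Anchor Guided Tournament

Prediction is a knockout tournament with $h=\lceil\log_2K\rceil$ rounds. In round $j$ the true label has at most $2^{j-1}$ possible opponents, so early rounds can use cheaply trained vectors. For an integer $C$ chosen below, set

$$m_j=\lceil2^{j/2}\rceil,\qquad t_j=Cm_j,\qquad N_j=Kt_j.$$

Each round has its own examples and anchors.

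**Algorithm 1 Training by Anchor Messages**

*input* Access to examples, and parameters $\varepsilon,\eta,C$.

*output* Stored examples and messages.

1. Form the slots. Perform steps 2–5 independently for $j=1,\dots,h$.
2. Choose $I_j\in\{1,\dots,N_j\}$ and $\tau_j\in\{0,\dots,m_j-1\}$ uniformly.
3. Draw $N_j-1$ tagged examples. Index them by $\{1,\dots,N_j\}\setminus\{I_j\}$ and file each under the slot to which it belongs.
4. If a slot holds more than $4t_j$ examples, give up and predict arbitrarily.
5. Draw $m_j$ anchors. For $\tau=0,\dots,m_j-1$, compute $w_{c_\tau}^\tau$ by replay and store it.

**Algorithm 2 Prediction by Tournament**

*input* An input $x$ and the output of Algorithm 1.

*output* A label.

1. Draw a tag for $x$. Place the $K$ selected slots at uniformly random distinct leaves of a complete binary tree of depth $h$. Empty subtrees give byes.
2. For $j=1,\dots,h$, decide each round-$j$ match between slots $a$ and $b$ as follows.
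   - Compute $w_a^{\tau_j}$ and $w_b^{\tau_j}$ by replay.
   - From these vectors, run the duel of $a$ and $b$ on the examples with index below $I_j$.
   - Advance the slot whose resulting vector gives $x$ the larger score, breaking ties arbitrarily.
3. Return the label of the winner.

#### 2.2 Error Analysis

**Theorem 2 (Subquadratic Training).** Algorithm 1 takes time $O(CDK^{3/2})$ and Algorithm 2 takes time $O(CDK\log K)$, under either of the following choices.

(a) With $\eta=\varepsilon/2$ and $C=\lceil48hR^2/\varepsilon^2\rceil$, the error on every distribution is at most

$$(1+\varepsilon)\big(1+14/\sqrt K\big)L_R+\varepsilon.$$

(b) With $\eta=1/2$ and $C=\lceil48hR^2/\varepsilon\rceil$, the error is at most $\varepsilon$ whenever $L_R=0$.

**Proof.** First consider the probability of giving up. If label $k$ has probability $\pi_k>2/K$, Chernoff's bound gives $\Pr[\hat\pi_k<\pi_k/2]\le\varepsilon/(4K)$. So, except with probability $\varepsilon/4$, every slot has probability $\pi_k/n_k\le2/K$. A given slot then overflows in round $j$ with probability at most $e^{-2t_j/3}$. Since $t_j\ge48h/\varepsilon$, the union over slots and rounds has probability at most $2Kh\,e^{-32h/\varepsilon}\le\varepsilon/4$. Step 4 therefore adds at most $\varepsilon/2$ to the error, and it is ignored from here on.

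Fix the slots and a round $j$, and let $W^*$ attain $L_R$. Insert the test example, with its true label, at the missing index $I_j$. The *completed list* consists of $N_j$ independent examples and is independent of $I_j$. Define (4) and $U_\tau$ on this list, using the same anchors. Since $\mathbb EH=N_jL_R$, Theorem 1 gives

$$A_j:=\frac{\mathbb E\,U_{\tau_j}}{N_j}\le\frac1{1-\eta}\left(L_R+\frac{2KR^2}{\eta m_jt_j}\right). \tag{6}$$

Let $a$ be the slot to which the test example belongs. Define two events on the completed list.

The first is that the test example fires in some duel of the recursion (4). Step $\tau$ has $\sum_bu_\tau(b,c_\tau)$ firings, with conditional expectation $2U_\tau/n$. As $I_j$ is uniform and independent of the recursion, this event has probability at most $2m_jA_j/K$.

The second is that the test example fires in the duel from $(w_a^{\tau_j},w_b^{\tau_j})$ for some $b$ in the subtree that opposes $a$ in round $j$. Among all the slots it faces, the expected number against which it fires is $A_j$. Each of these slots lies in the opposing subtree with probability $p_j=2^{j-1}/(2^h-1)$, independently of the duels. This event therefore has probability at most $p_jA_j$.

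Suppose neither event occurs. Deleting an example that never fires changes no duel, so induction on $\tau$ shows that the algorithm's vectors equal those of the completed list. A match between $a$ and $b$ then reproduces their completed duel up to index $I_j$. The test example does not fire there, so $a$ has the strictly larger score. Thus $a$ wins against whichever opponent reaches round $j$.

The probability that $a$ loses the tournament is consequently at most $\sum_j(p_j+2m_j/K)A_j$. The parameters satisfy

$$\sum_jp_j=1,\qquad p_j\le\frac{2^j}{K},\qquad \sum_jm_j\le7\sqrt K,\qquad t_j\ge C,\qquad m_jt_j\ge C2^j.$$

By (6), the sum is at most

$$\frac{(1+14/\sqrt K)L_R}{1-\eta}+\frac{6hR^2}{\eta(1-\eta)C}.$$

In both (a) and (b), the last term is at most $\varepsilon/2$. In (a), also $1/(1-\eta)\le1+\varepsilon$. This proves the error bounds.

**Cost Analysis.** A duel in round $j$ scans at most $8t_j$ examples, so a replay costs $O(Dm_jt_j)=O(CD2^j)$. Training for that round draws $O(CK2^{j/2})$ examples and makes $m_j$ replays. The geometric sums over $j$ give $O(CDK^{3/2})$, which also covers the pilot sample.

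Round $j$ of a prediction has at most $2^{h-j}$ matches, each costing $O(CD2^j)$. The total is $O(CDK\log K)$. ∎

The amortized training cost is thus $O(D)$ per example, independent of $K$.

### 3. Optimality of the Exponent

In this section an input is the list $(\phi_1(x),\dots,\phi_K(x))$. An *operation* either draws an example and reveals its label, or reads one entry $\phi_k(x)$ of an input. All other computation and memory are free. Algorithms 1 and 2 work in this model.

**Theorem 3 (Lower Bound).** For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large even $K$. Put $R=K^\delta$. Suppose a learner has error at most $2L_R+\varepsilon$ on every problem with $D\le K^\delta$. Suppose it uses at most $T$ operations in training and at most $P$ in a prediction, where $T,P\ge K$. Then:

(a) $(T+P)^2P\ge K^{4-\delta}$.

(b) If every operation of the prediction procedure reads the test input, then $T\ge K^{2-\delta}$.

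In particular, fix $\alpha\in(0,1/2)$ and $p>0$. No learner attains this guarantee for every $\varepsilon$ with

$$T=O_\varepsilon\big(K^{3/2-\alpha}(DR\log K)^p\big),\qquad P=O_\varepsilon\big(K(DR\log K)^p\big).$$

Indeed, these bounds give $(T+P)^2P\le K^{4-2\alpha+6p\delta+o(1)}$, which contradicts (a) for small $\delta$. Part (b) covers every learner that outputs a weight matrix.

In the hard problem, each example has its label and one hidden rival. The weights have $B$ blocks. Learning a block of one row requires knowing the preceding block of many other rows.

#### 3.1 The Hard Distribution

Set

$$B=\lceil6/\delta\rceil+2,\qquad d=\lceil K^{\delta/2}\rceil,\qquad\kappa=d^{-1/3}.$$

Then $K\kappa^{B-1}\to0$. Constants below may depend on $B$ but not on $K$.

Let $\nu$ be the law of $\sqrt d\,\langle s,u\rangle$, where one of $s,u$ is a fixed unit vector in $\mathbb R^d$ and the other is uniform on the sphere. This law is symmetric and converges to the standard Gaussian. Its even moments are at most the Gaussian ones, so

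$$\mathbb E_\nu e^{z^2/4}\le\sqrt2. \tag{7}$$

**Lemma 1.** There are constants $M$ and $c$, with $q:=M^{-B}\le1/100$, such that for large $d$ there is a probability density $\Lambda=1+\Gamma_1+\dots+\Gamma_B$ relative to $\nu^B$ with the following properties.

(i) $1/c\le\Lambda\le c$. Each $\Gamma_\ell$ and its first partial derivatives are bounded by $c$.

(ii) $\Gamma_\ell(Y)$ depends only on $Y_1,\dots,Y_\ell$. It integrates to zero over $Y_\ell$. For $\ell\ge2$, it also integrates to zero over $Y_{\ell-1}$.

(iii) $\Lambda-\Gamma_B\ge G$ for a function with $G(Y)=G(-Y)$, $0\le G\le c$ and $\mathbb E_{\nu^B}G\ge0.9\,q^{B-1}$.

(iv) If $Y$ has density $\Lambda$ and $S=\sum_\ell M^{B-\ell}Y_\ell$, then $\mathbb E[1-S]_+\le4q^B$.

**Proof.** Take smooth $\nu$-densities $f_0$ and $f_1$, with $f_0$ even and supported in $[-q,q]$, and $f_1$ supported in $[2,3]$. Obtain them by rescaling and normalizing a fixed bump function. For large $d$, they satisfy $f_0\le c_0/q$ and $f_1\le c_0$ with an absolute constant $c_0$, and their derivatives are bounded independently of $d$. Put

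$$\bar f=qf_0+(1-q)f_1,\qquad g=\frac{1-q\bar f}{1-q}.$$

For large $M$, the function $g$ is a $\nu$-density with $0\le g\le2$.

Choose $J\in\{1,\dots,B+1\}$ with $\Pr[J>\ell]=q^\ell$ for $0\le\ell\le B$. Given $J$, draw the $Y_\ell$ independently, with density $f_0$ for $\ell<J$, $f_1$ for $\ell=J$, $g$ for $\ell=J+1$, and $1$ for $\ell>J+1$. Finally, with probability $\zeta=q^{B+1}$, replace $Y$ by a sample from $\nu^B$. Let $\Lambda$ be the resulting density.

Let $\Gamma_\ell$ be the density of the first $\ell$ coordinates minus that of the first $\ell-1$. Then $\Gamma_1=(1-\zeta)(\bar f(Y_1)-1)$. For $\ell\ge2$, only the cases $J=\ell-1$ and $J\ge\ell$ contribute. Using $(1-q)(g-1)=-q(\bar f-1)$ gives

$$\Gamma_\ell=(1-\zeta)\,q^{\ell-1}\Big(\prod_{j\le\ell-2}f_0(Y_j)\Big)\,(f_0-f_1)(Y_{\ell-1})\,\big(\bar f(Y_\ell)-1\big).$$

Together with $\Lambda\ge\zeta$, this proves (i) and (ii). The contribution of $J\ge B$ to the first $B-1$ coordinates proves (iii), with $G=(1-\zeta)q^{B-1}\prod_{j<B}f_0(Y_j)$.

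For (iv), consider three cases.

- If $Y$ is replaced, the expected hinge loss is at most $1+2M^{B-1}\le1/q$. This case contributes at most $q^B$.
- Otherwise, the coordinates before $J$ change $S$ by at most $2/M\le1/2$. So $J=B+1$ contributes at most $2q^B$.
- If $J\le B$ and all later coordinates have $|Y_\ell|\le M/4$, then $S\ge\frac32M^{B-J}-\frac12\ge1$. By (7), a later coordinate violates this condition with probability at most $3Be^{-M^2/64}$. By Cauchy–Schwarz, this contributes $O(\sqrt B\,M^Be^{-M^2/128})$, which is at most $q^B$ for large $M$. ∎

Split the labels into $n=K/2$ left labels and $n$ right labels. Left labels *own* the odd blocks in $\{1,\dots,B\}$, and right labels own the even blocks. For each block $\ell$ that it owns, label $k$ has an independent uniform unit vector $s_{k,\ell}\in\mathbb R^d$, called a *secret*.

Given the secrets, generate an example as follows.

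1. Choose a left label $a$, a right label $b$ and a sign $\sigma$, independently and uniformly.
2. Draw unit vectors $u_1,\dots,u_B$ with density $\Lambda(\sigma Z)$ relative to the uniform measure. Here $Z_\ell=\sqrt d\,\langle s_{k,\ell},u_\ell\rangle$, where $k\in\{a,b\}$ owns block $\ell$.
3. The label is $a$ if $\sigma=1$, and $b$ otherwise. The other one is the *rival*.
4. The feature vector $\phi_a$ has $u_\ell$ in each odd block, and $\phi_b$ has $-u_\ell$ in each even block. Their other blocks are zero. Both have a final coordinate $1$ and are divided by $\sqrt{B+1}$. Every other $\phi_k$ is zero.

Let $w_k^*$ have $M^{B-\ell}\sqrt d\,s_{k,\ell}$ in each owned block and final coordinate $1+\sqrt d\sum_\ell M^{B-\ell}$, all multiplied by $\sqrt{B+1}$. Then $z_a,z_b\ge1$, all other scores are zero, and $z_a-z_b=\sum_\ell M^{B-\ell}Z_\ell$. The vector $\sigma Z$ has density $\Lambda$. The dimension is $Bd+1$ and the row norms are $O(\sqrt d)$, both at most $K^\delta$ for large $K$. By (iv), every choice of secrets satisfies

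$$L_R\le4q^B. \tag{8}$$

#### 3.2 Information Carried by a Tree

View an example $e$ as an edge between its label and its rival, with sign $\sigma_e$, vectors $u_{e,\ell}$ and projections $Z^e$. Call a collection of these vectors *incoherent* if any two in the same block have inner product at most $\kappa$ in absolute value.

**Lemma 2.** There is a constant $c_1$ with the following property for large $K$. Let $F$ be a rooted tree of examples with $|F|$ vertices. Give the secrets of its vertices a density proportional to

$$\prod_{e\in F}\Lambda(\sigma_eZ^e)\prod_{k\text{ left}}\chi_k(s_{k,1}), \tag{9}$$

where the $\chi_k$ are arbitrary positive bounded functions. Let the root $k$ own block $\ell$. Let $u$ be a further unit vector in that block, and suppose $u$ and the vectors of $F$ are incoherent.

Then, conditional on the other secrets of $k$, the law of $\sqrt d\,\langle s_{k,\ell},u\rangle$ is within total variation distance $(c_1\kappa)^{\ell-1}|F|$ of $\nu$.

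**Proof.** Use induction on $|F|$, for all $\ell$ at once. The claim is trivial for $\ell=1$, so let $\ell\ge2$. Take $K$ large enough that $c_1\kappa\le1$.

For each edge $e$ at the root, let $F_e$ be the subtree below it. Integrating out the secrets of $F_e$ leaves a constant multiple of a factor $\mu_e$. This factor is the expectation of $\Lambda(\sigma_eZ^e)$ under the law (9) for $F_e$, viewed as a function of the root's coordinates of $Z^e$. In particular, $\mu_e\ge1/c$.

By (ii), $\partial_\ell\Lambda=\sum_{r\ge\ell}\partial_\ell\Gamma_r$. For each such $r$, the child owns one block $j\in\{r-1,r\}$. This block satisfies $j\ge\ell-1$ and $j\ne\ell$, and $\partial_\ell\Gamma_r$ integrates to zero over $Y_j$. Apply the induction hypothesis to $F_e$ and $u_{e,j}$. It bounds the absolute expectation of this term by $2c(c_1\kappa)^{\ell-2}|F_e|$. Hence

$$\sum_e\sup|\partial_\ell\ln\mu_e|\le A:=2Bc^2(c_1\kappa)^{\ell-2}|F|. \tag{10}$$

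Write

$$s_{k,\ell}=\frac z{\sqrt d}\,u+\sqrt{1-z^2/d}\;v,$$

where $v$ is a unit vector orthogonal to $u$. Under the uniform measure, $z$ has law $\nu$ and is independent of $v$. With $v$ fixed, the projection $Z^e_\ell$ differs from its value at $z=0$ by at most

$$\kappa|z|+z^2/\sqrt d\le\kappa(|z|+z^2).$$

Condition on $v$ and on the root's other secrets. By (10), $z$ then has $\nu$-density proportional to $e^{\theta(z)}$, where $|\theta(z)|\le A\kappa(|z|+z^2)$.

The total variation distance from $\nu$ is at most $\mathbb E_\nu|e^\theta-1|\le\mathbb E_\nu|\theta|e^{|\theta|}$. If $A\kappa\le1/16$, then (7) bounds this by $c_2A\kappa$ for an absolute constant $c_2\ge16$. If $A\kappa>1/16$, the bound $c_2A\kappa$ on the distance is trivial. Average over $v$ and take $c_1=2Bc^2c_2$. ∎

#### 3.3 What the Learner Can Expose

Average over the secrets and fix the learner's coins. Give the learner the following free information, which can only help it.

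- All examples are drawn at the start: $T+P$ of them for part (a), and $T$ for part (b). Each example's label $y$ and feature vector $\phi_y$ are shown.
- A read of an incorrect candidate for an example's rival is a *miss*. An example is *exposed*, meaning shown in full, when its rival is read. It is also exposed when it receives $\lceil n/4\rceil$ misses within one phase, training or prediction.
- The test input is shown in full when prediction begins. Call its two active labels $a$ and $b$, and call $ab$ the *test edge*.

Assume that no read is repeated. In the *null experiment*, the test vectors $u_\ell$ are drawn uniformly, independently of everything else. Write $\Pr_0$ and $\mathbb E_0$ for this experiment.

The likelihood of a transcript in the null experiment factors over examples. An exposed example contributes $\Lambda(\sigma_eZ^e)$. For an unexposed example, integrate out the rival's vectors. By (ii), this leaves $1+\Gamma_1(Z_1^e)$ for a left label and $1$ for a right label, whichever rival is present. Two facts follow at every point of the experiment.

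**(F1)** The rival of an unexposed example is uniform among its remaining candidates, of which there are at least $n/3$.

**(F2)** The posterior of the secrets factors over the components of the graph of exposed training examples. On a tree component it has the form (9).

Call the final transcript *good* if all shown vectors are incoherent and, after the test edge is added to this graph, its component is a tree. Parallel edges count as a cycle.

**Lemma 3.** If a learner's costs violate (a) or (b) of Theorem 3, then $\Pr_0[\text{good}]=1-o(1)$.

**Proof.** In either case there are at most $K^2$ examples. Given the secrets, they are independent and their vectors have density at most $c$. By (7), a given pair of vectors violates incoherence with probability $O(e^{-d^{1/3}/4})$. A union bound makes the total $o(1)$.

By (F1), a phase with $Q$ reads exposes at most $3Q/n$ examples through successful reads in expectation. It exposes at most $4Q/n$ through misses.

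In case (b), training therefore touches $O(T/n)=o(n)$ labels in expectation. With probability $1-o(1)$ it touches neither $a$ nor $b$, and the test edge is its own component.

In case (a), put $Q=T+P$, so that $Q^2P<K^{4-\delta}$. By Markov's and Chernoff's inequalities, the following hold with probability $1-o(1)$:

- training exposes at most $(T/n)\ln K$ examples;
- prediction exposes at most $(P/n)\ln K$ examples;
- each label has at most $t=(Q/n)\ln K$ examples.

As before, training touches neither $a$ nor $b$ with probability $1-o(1)$.

During prediction, let $V$ consist of $a$, $b$ and all endpoints of exposed edges. Let $V'\subseteq V$ be the component of the test edge. A *clash* is the exposure of an edge with one endpoint already in $V'$ and the other already in $V$. Until a clash occurs, every new edge touching $V'$ brings a new vertex, so this component remains a tree.

Stop at the first clash or the first violation of the bounds above. Up to that point,

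$$|V|=O\big((Q/n)\ln K\big),\qquad|V'|=O\big((P/n)\ln K\big).$$

A successful read causes a clash only if the example's label and the label being read both lie in $V$, with one of them in $V'$. Both sets only grow, so at most $2|V||V'|t$ reads are of this kind, using the final sizes. Each succeeds with conditional probability at most $3/n$.

An exposure through misses causes a clash only if the rival lies in $V$. This has conditional probability at most $3|V|/n$, and prediction has at most $4P/n$ such exposures. The probability of a clash is therefore

$$O\!\left(\frac{Q^2P\ln^3K}{n^4}+\frac{QP\ln K}{n^3}\right)=o(1).\qquad∎$$

**Proof of Theorem 3.** Take $\varepsilon=q^B$, and suppose (a) or (b) fails. Let $\mathcal T$ be the final transcript and let $Z$ be the projections of the test input. The real experiment with test sign $\sigma$ has density $\frac12\Lambda(\sigma Z)$ relative to the null experiment. The prediction is a function of $\mathcal T$ and is wrong for at least one sign. Thus

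$$\text{error}\ge\tfrac12\,\mathbb E_0\Big[\min_{\sigma=\pm1}\mathbb E_0[\Lambda(\sigma Z)\mid\mathcal T]\Big].$$

On a good transcript, removing the test edge leaves two trees rooted at $a$ and $b$. By (F2), their secrets are independent. Apply Lemma 2 to the root that owns block $B$. By (ii), for either sign,

$$\big|\mathbb E_0[\Gamma_B(\sigma Z)\mid\mathcal T]\big|\le2c(c_1\kappa)^{B-1}K=o(1).$$

In the null experiment $Z$ has law $\nu^B$. Property (iii) and Lemma 3 now give

$$\text{error}\ge\tfrac12\,\mathbb E_0[\mathbf 1_{\rm good}\,G(Z)]-o(1)\ge0.45\,q^{B-1}-o(1).$$

The $o(1)$ term is uniform over the learner's coins. Hence some fixed choice of secrets gives the randomized learner at least this error. By (8), its guarantee is at most $9q^B\le0.09\,q^{B-1}$. This is a contradiction for large $K$. ∎

### 4. Practical Considerations

**Examples Versus Time.** Algorithm 1 uses about $\sqrt K$ times as many examples as the perceptron. When $L_R=0$, the error proof uses only $t_j\ge C$ and $m_jt_j\ge C2^j$. For any integer $1\le s\le\sqrt K$, one may therefore take

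$$t_j=C\min\{\lceil2^{j/2}\rceil,s\},\qquad m_j=\lceil C2^j/t_j\rceil.$$

This uses $\tilde O(CKs)$ examples and training time $\tilde O(CDK^2/s)$, with the same bounds on error and prediction time.

**Many Predictions.** A prediction costs a factor $O(C\log K)$ more than multiplication by a trained matrix. Replayed vectors do not depend on the test input and can be cached. Still, when the number of predictions approaches $K$, the overhead can cancel the saving in training.

**Scope.** Theorem 2 holds for both shared and label-dependent features. It competes with the triplet loss, which is sensitive to mislabeled examples. No comparable guarantee is proved for the cross-entropy or max-margin loss on noisy data. Theorem 3 uses label-dependent features and a small positive loss, so it leaves open whether shared features or exact separability allow an exponent below $3/2$. No experiments are reported.

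**What is proved is:**

1. Every $K$-class problem separable with margin $1/R$ can be learned to error $\varepsilon$ in time $O(K^{3/2}DR^2\log K/\varepsilon)$, with prediction time $O(KDR^2\log^2K/\varepsilon)$.
2. With one more factor of $1/\varepsilon$ in both times, the same method has error at most $(1+\varepsilon)(1+14/\sqrt K)L_R+\varepsilon$ on every distribution.
3. In the model of Section 3, the training exponent in item 2 cannot be lowered by any learner with near-linear prediction cost and polynomial dependence on $D$ and $R$. Learners that output a weight matrix need exponent $2$.
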